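# Exact Conditions for Bounded Solution Sets of the Expected Residual Minimization Model with Stochastic Uniformly P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected residual minimization (ERM) model of a stochastic complementarity problem is known to have a nonempty and bounded solution set when the underlying function is an equicoercive stochastic uniformly $P$-function. We consider continuous functions on a compact sample space, with the "min" or the Fischer–Burmeister residual. We first replace equicoercivity by a strictly weaker condition. We then show that this condition is exact on every class of stochastic uniformly $P$-functions defined by a seminorm bound in the random variable and, optionally, a polynomial growth bound in the decision variable. Either all members of the class satisfy the condition, or some member has no ERM solution, and a scalar criterion decides between the two cases. We evaluate the criterion for Hölder data under an arbitrary distribution, and for smooth and analytic data on a cube with a density bounded above and away from zero. Under power-type bounds we also obtain the sharp growth exponent of the expected residual and, for Hölder data that are locally Lipschitz in the decision variable, a global error bound.

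## 1. Introduction

Let $\omega\in\Omega\subseteq\mathbf R^m$ be a random vector with distribution $\mathscr P$, and let $F:\mathbf R^n\times\Omega\to\mathbf R^n$. The stochastic complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x,\omega)\ge0,\qquad x^TF(x,\omega)=0\qquad\text{almost surely}.\tag{1}$$

Such a vector rarely exists. Chen and Fukushima [1] therefore proposed the expected residual minimization (ERM) model

$$\min_{x\in\mathbf R^n_+}\ \theta(x):=\sum_{i=1}^n\mathbf E\big[\phi(x_i,F_i(x,\omega))^2\big].\tag{2}$$

In this paper $\phi$ is a fixed one of the two NCP functions

$$\phi_{\min}(a,b)=\min\{a,b\},\qquad \phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b.$$

Tseng [2] proved that $\frac{2}{2+\sqrt2}|\phi_{\min}|\le|\phi_{\rm FB}|\le(2+\sqrt2)|\phi_{\min}|$. For either choice, therefore,

$$\tfrac1{12}\,\mathbf E\|\min\{x,F(x,\omega)\}\|^2\le\theta(x)\le12\,\mathbf E\|\min\{x,F(x,\omega)\}\|^2.\tag{3}$$

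The existence and boundedness of solutions of (2) have been studied under several hypotheses. For affine $F$, Fang et al. [3] gave a characterization by stochastic $R_0$ matrices, and Che et al. [4] extended this approach to tensors. Monotone affine problems were treated in [5]. For nonlinear $F$, Zhang and Chen [6] introduced stochastic $R_0$ functions and equicoercivity. They proved that, for equicoercive $F$, the function $\theta$ is coercive exactly when $F$ is a stochastic $R_0$ function. Luo and Lu [7, Theorem 9] proved that (2) has a nonempty and bounded solution set if $F$ is an equicoercive stochastic uniformly $P$-function.

Both nonlinear results require $F$ to become large on an event of fixed positive probability. But $\theta$ can also be coercive because $F$ is large on events whose probabilities tend to zero slowly enough. We determine how slowly.

Theorem 8 proves the conclusion of [7, Theorem 9] under a condition strictly weaker than equicoercivity. It applies to functions that are neither equicoercive nor stochastic $R_0$. Our main result, Theorem 13, shows that this condition cannot be improved on any class defined by a seminorm bound in $\omega$ and an optional polynomial growth bound in $x$. It also reduces the question to a criterion on scalar functions of $\omega$.

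As an illustration, let $\omega$ be uniform on an interval. Consider all stochastic uniformly $P$-functions that are Lipschitz in $\omega$ with constant $O((1+\|x\|)^p)$. By Theorem 17, all of them have nonempty bounded ERM solution sets exactly in the following ranges.

| Dimension | Bound on $F$ | Exact range |
|---|---|---|
| $n=1$ | none | $p<3$ |
| $n\ge2$ | $O((1+\Vert x\Vert)^q)$, $1\le q<\infty$ | $p<2+1/q$ |
| $n\ge2$ | $O((1+\Vert x\Vert)^p)$, $p\ge1$ | $p<1+\sqrt2$ |
| $n\ge2$ | none | $p\le2$ |

Necessity always refers to a class. Outside these ranges some member has no ERM solution, although other members may have one.

As in [7], we assume throughout that $\Omega$ is compact and that $F$ is continuous on $\mathbf R^n\times\Omega$, so $\theta$ is continuous. We replace $\Omega$ by the support of $\mathscr P$, so that every nonempty relatively open subset has positive probability. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the norm of $C(\Omega)$, $e_j$ for the $j$th unit vector, and $t_+=\max\{t,0\}$. Coercivity of $\theta$ is meant on $\mathbf R^n_+$. We often use the elementary inequalities

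$$|\min\{a,b\}|\ge\min\{a,|b|\},\qquad|\min\{a',\lambda b\}|\le K|\min\{a,b\}|,\tag{4}$$

valid for $a\ge0$, $b\in\mathbf R$, $0\le a'\le Ka$ and $0\le\lambda\le K$.

Section 2 introduces the new condition. Section 3 proves the boundedness theorem and its converse. Section 4 computes the thresholds, Section 5 gives an error bound, and Section 6 concludes.

## 2. Stochastic Uniformly P-Function

**Definition 1** (see [7]). $F$ is a *stochastic uniformly $P$-function* if there is $\alpha>0$ such that, for every $x\ne y$ in $\mathbf R^n$, some index $i$ satisfies
$$\mathscr P\{\omega:(x_i-y_i)(F_i(x,\omega)-F_i(y,\omega))\ge\alpha\|x-y\|^2\}>0.$$

The index may depend on $x$ and $y$, as it does in the proof of [7, Theorem 9].

**Proposition 2.** *$F$ is a stochastic uniformly $P$-function if and only if, for some $\alpha>0$,*
$$\max_{i,\ \omega\in\Omega}\,(x_i-y_i)(F_i(x,\omega)-F_i(y,\omega))\ge\alpha\|x-y\|^2\qquad\text{for all }x,y\in\mathbf R^n.\tag{5}$$

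*Proof.* An event of positive probability is nonempty. Conversely, if (5) holds, then for some $i$ the event in Definition 1, with $\alpha/2$ in place of $\alpha$, contains a nonempty open subset of $\Omega$. □

**Definition 3** (see [6, 7]). $F$ is *equicoercive* on $\mathscr D\subseteq\mathbf R^n$ if the following holds for every $i$ and every $\{x^k\}\subseteq\mathscr D$ with $\|x^k\|\to\infty$. If $F_i(x^k,\omega^k)\to\infty$ for some $\{\omega^k\}\subseteq\Omega$, then $\mathscr P\{\omega:F_i(x^k,\omega)\to\infty\}>0$, and the same is true with $-F_i$ in place of $F_i$.

To weaken this property, put
$$G(t):=t+\max\{\|F(y,\omega)\|:y\in[0,t]^n,\ \omega\in\Omega\},\qquad t\ge0.$$
This function is finite and nondecreasing.

**Definition 4.** Let $c>0$. A pair $(x,i)$ with $x\in\mathbf R^n_+$ is a *$c$-peak* of $F$ if
$$G(x_i)\ge c\|x\|,\qquad x_i\max_{\omega\in\Omega}F_i(x,\omega)\ge c\|x\|^2.\tag{6}$$
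We say that $F$ has *thin peaks* if, for some $c$ and $i$, there are $c$-peaks $(x^k,i)$ with
$$\|x^k\|\to\infty,\qquad\sup_k\mathbf E\big[\min\{x_i^k,F_i(x^k,\omega)\}^2\big]<\infty.$$

**Proposition 5.** *If $F$ is equicoercive on $\mathbf R^n_+$, then $F$ has no thin peaks.*

*Proof.* Let $(x^k,i)$ be $c$-peaks with $\|x^k\|\to\infty$. By (6), $x_i^k\to\infty$ and $\max_\omega F_i(x^k,\omega)\ge c\|x^k\|\to\infty$. Hence $\min\{x_i^k,F_i(x^k,\omega)\}\to\infty$ with positive probability. By Fatou's lemma, its second moment tends to infinity. □

The converse is false, even for stochastic uniformly $P$-functions.

**Example 6.** Let $\omega$ be uniform on $[0,1]$, let $b:[0,1]\to\mathbf R^n$ be Lipschitz, and let $1<p<3$. Put
$$F(x,\omega)=\big(1-\omega(1+\|x\|)^{p-1}\big)_+\,x+b(\omega).$$
Since $F(x,0)=x+b(0)$, (5) holds with $\alpha=1/n$. For each $\omega>0$, however, $F(x,\omega)=b(\omega)$ for all large $\|x\|$.

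The sequence $x^k=ke_1$ shows that $F$ is not equicoercive. It also shows that $F$ is not a stochastic $R_0$ function in the sense of [6], which would require $\limsup_k\min\{x_i^k,F_i(x^k,\omega)\}=\infty$ with positive probability for some $i$. Nevertheless, Theorem 17 with $\kappa=q=1$ shows that $F$ has no thin peaks and that $\theta(x)\ge c\|x\|^{3-p}$ for large $x\ge0$.

The next lemma is a quantitative form of the coordinate truncation used in [7]. That argument comes from the deterministic theory of level sets; see Facchinei and Soares [8].

**Lemma 7.** *Suppose that (5) holds, and put $c=\min\{1/(2\sqrt n),\alpha/8\}$. For every $x\in\mathbf R^n_+$ with $\|x\|>G(0)/c$, there is an index $i$ such that $(x,i)$ is a $c$-peak.*

*Proof.* Let $R=\|x\|$. Put $y_j=0$ if $G(x_j)\ge cR$, and $y_j=x_j$ otherwise. Then $t=\max_jy_j$ satisfies $G(t)<cR$. Hence
$$\|y\|\le\sqrt n\,t\le R/2,\qquad\|F(y,\omega)\|\le\alpha R/8\quad(\omega\in\Omega).$$
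By (5), there are $i$ and $\omega$ with
$$(x_i-y_i)(F_i(x,\omega)-F_i(y,\omega))\ge\alpha R^2/4.$$
In particular $x_i\ne y_i$, so $y_i=0$ and $G(x_i)\ge cR$. Moreover, $x_iF_i(x,\omega)\ge\alpha R^2/4-\alpha R^2/8\ge cR^2$. □

## 3. Boundedness of Solution Set

**Theorem 8.** *Suppose that $F$ is a stochastic uniformly $P$-function with no thin peaks. Then $\theta$ is coercive, and the solution set of (2) is nonempty and bounded.*

*Proof.* Suppose that $x^k\ge0$, $\|x^k\|\to\infty$ and $\{\theta(x^k)\}$ is bounded. By Lemma 7, along a subsequence $(x^k,i)$ is a $c$-peak with $c$ and $i$ fixed. By (3), $F$ then has thin peaks, a contradiction. Thus $\theta$ is coercive, and the rest follows from continuity. □

By Proposition 5, this contains [7, Theorem 9]. We now describe the classes on which it is exact.

**Definition 9.** Fix the following data:

- a linear subspace $V\subseteq C(\Omega)$ containing the constants;
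- a seminorm $N$ on $V$ that vanishes on the constants;
- a nondecreasing function $L:[0,\infty)\to[1,\infty)$;
- a number $q\in[1,\infty]$.

Let $\mathscr F$ be the class of stochastic uniformly $P$-functions $F$ for which there is a constant $C$ such that, for all $x$, $i$ and $\omega$,
$$F_i(x,\cdot)\in V,\qquad N(F_i(x,\cdot))\le CL(\|x\|),\qquad\|F(x,\omega)\|\le C(1+\|x\|)^q.\tag{7}$$
The last condition is omitted when $q=\infty$.

Put
$$\sigma=\begin{cases}1,&n=1,\\1/q,&n\ge2,\end{cases}$$
with $1/\infty=0$. Call a pair $(r,R)$ *admissible* if $R\ge1$ and $R^\sigma\le r\le R$. For such a pair and for $A\ge1$, define
$$\mathscr U_A(r,R)=\Big\{u\in V:\ \max_\Omega u=\frac{R^2}r,\ \ N(u)\le AL(R),\ \ \|u\|_\infty\le AR^q\Big\},$$
$$\Gamma_A(r,R)=\inf_{u\in\mathscr U_A(r,R)}\mathbf E\big[\min\{r,u(\omega)\}^2\big].\tag{8}$$
Again the bound involving $q$ is omitted when $q=\infty$. For finite $q$ we have $R^2/r\le R^{2-1/q}\le R^q$. Hence $\mathscr U_A(r,R)$ always contains the constant $R^2/r$.

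**Proposition 10.** *Let $F\in\mathscr F$ and $c>0$. There are constants $A,K$ such that, for every $c$-peak $(x,i)$ with $R=\|x\|$ sufficiently large, the number $r=\max\{x_i,R^\sigma\}$ satisfies*
$$\Gamma_A(r,R)\le K^2\,\mathbf E\big[\min\{x_i,F_i(x,\omega)\}^2\big].\tag{9}$$
*The pair $(r,R)$ is admissible, and $r\to\infty$ uniformly over these peaks as $R\to\infty$.*

*Proof.* Admissibility is clear, and $G(x_i)\ge cR$ gives the last assertion.

We claim that $x_i\ge\varepsilon R^\sigma$ for large $R$, with a fixed $\varepsilon\in(0,1]$. If $n=1$, then $x_i=R$. If $\sigma=0$, the claim follows from $x_i\to\infty$. In the remaining case it follows from $cR\le G(x_i)\le C'(1+x_i)^q$. Thus $x_i\le r\le x_i/\varepsilon$.

Put
$$u=\lambda F_i(x,\cdot),\qquad\lambda=\frac{R^2}{r\max_\omega F_i(x,\omega)}.$$
By (6), $0<\lambda\le1/c$. By (7), $u\in\mathscr U_A(r,R)$ for some $A$ independent of $x$. Now (4) gives (9) with $K=\max\{1/\varepsilon,1/c\}$. □

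For the converse, we must realize given scalar functions $u_k$ as components of a single function satisfying (5) on all of $\mathbf R^n$. We begin with a deterministic map.

**Lemma 11.** *Let $(r_k,R_k)$ be admissible, with $r_k\to\infty$. After passing to a subsequence, there are a locally Lipschitz map $H:\mathbf R^n\to\mathbf R^n$, points $x^k\in\mathbf R^n_+$, an index $j$ and a constant $K\ge1$ such that:*

1. *$(x-y)^T(H(x)-H(y))\ge\|x-y\|^2$ for all $x,y$;*
2. *$\|H(x)\|\le K(1+\|x\|)^q$ for all $x$, if $q<\infty$;*
3. *$2R_k\le\|x^k\|\le3R_k$ and $x_j^k\le Kr_k$;*
4. *$H(x^k)=h_ke_j$, with $0<h_k\le KR_k^2/r_k$.*

*Proof.* If $R_k/r_k$ has a bounded subsequence, take $H(x)=x$, $x^k=2R_ke_1$ and $j=1$.

Otherwise $R_k/r_k\to\infty$, which forces $n\ge2$. Put
$$a_k=8R_k/r_k+2\le10R_k/r_k.$$
Pass to a subsequence with
$$r_{k+1}\ge2r_k,\qquad R_{k+1}/r_{k+1}\ge a_k.\tag{10}$$
Then $a_{k+1}\ge8a_k$. For each $k$, write $z=x_1+r_k$ and $w=a_k(x_2-r_k/2)_+$, and define
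$$S^k(x)=-\big[(w-z_+)_++a_k(-z)_+\big]e_1+\big[a_k\min\{z_+,w\}+w\big]e_2.\tag{11}$$

This map is continuous, and it is affine on five polyhedra covering $\mathbf R^n$. Write $a=a_k$. On the two polyhedra with $x_2\le r_k/2$, its linear part in the variables $(x_1,x_2)$ is $\operatorname{diag}(a,0)$ or $0$. On the three with $x_2\ge r_k/2$, given by $z\le0$, by $0\le z\le w$ and by $z\ge w$, the linear parts are, respectively,
$$\begin{pmatrix}a&-a\\0&a\end{pmatrix},\qquad\begin{pmatrix}1&-a\\a&a\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&a(a+1)\end{pmatrix}.$$
All five matrices have nonnegative quadratic forms. Splitting a segment at the boundaries of the polyhedra shows that $S^k$ is monotone.

The map $S^k$ vanishes for $\|x\|\le r_k/2$. Elsewhere $|z|\le3\|x\|$ and $w\le a_k\|x\|$, so $\|S^k(x)\|\le8a_k\|x\|$. Thus
$$H(x):=x+\sum_kS^k(x)$$
is a locally finite sum, and (1) holds.

Suppose that $q<\infty$. If $r_k>2\|x\|$ for all $k$, then $H(x)=x$. Otherwise let $k$ be the last index with $r_k\le2\|x\|$. Admissibility gives $R_k\le r_k^q$, so
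$$\sum_{l\le k}a_l\le2a_k\le20r_k^{q-1}\le20(2\|x\|)^{q-1}.$$
This proves (2).

Take $x^k=2R_ke_1+r_ke_2$ and $j=2$, so that (3) holds. We evaluate each $S^l$ at $x^k$, using (10).

- For $l>k$, we have $w=0<z$, so $S^l(x^k)=0$.
- For $l=k$, we have $z=2R_k+r_k$ and $w=4R_k+r_k$, so $S^k(x^k)=-2R_ke_1+(a_kz+w)e_2$.
- For $l<k$, we have $w\le a_lr_k\le R_k\le z$, so $S^l(x^k)=(a_l+1)we_2$, with $0\le(a_l+1)w\le2a_l^2r_k$.

The first components cancel in $H(x^k)$. Since $\sum_{l<k}2a_l^2\le3(R_k/r_k)^2$, we obtain $H(x^k)=h_ke_2$ with
$$r_k\le h_k\le r_k+3a_kR_k+5R_k+3R_k^2/r_k\le39R_k^2/r_k.$$
This proves (4). □

**Proposition 12.** *Let $(r_k,R_k)$ be admissible, with $r_k\to\infty$. Let $u_k\in\mathscr U_A(r_k,R_k)$ for a fixed $A$, and put $\eta_k=\mathbf E[\min\{r_k,u_k\}^2]$.*

*(a) Along a subsequence, there are $F\in\mathscr F$, points $x^k\ge0$ and a constant $C$ with*
$$2R_k\le\|x^k\|\le3R_k,\qquad\theta(x^k)\le C\eta_k.$$
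*This $F$ is locally Lipschitz in $x$, uniformly in $\omega$.*

*(b) If $\{\eta_k\}$ is bounded, then $\mathscr F$ contains a function for which (2) has no solution. It also contains a function for which the solution set of (2) is unbounded.*

*Proof.* (a) Take $H,x^k,j,h_k,K$ from Lemma 11, and put
$$\lambda_k=h_kr_k/R_k^2\le K,\qquad v_k=h_k-\lambda_ku_k.$$
Then $v_k\in V$, $v_k\ge0$, and $v_k(\omega^k)=0$ at a maximizer $\omega^k$ of $u_k$. Also,
$$N(v_k)\le KAL(R_k),\qquad\|v_k\|_\infty\le2K\|u_k\|_\infty.\tag{12}$$
Let $U_k$ be the closed unit ball about $x^k$, and let $\chi_k(x)=(1-\|x-x^k\|)_+$. Keeping $H$ fixed, pass to a further subsequence such that
$$\operatorname{dist}(U_k,U_l)\ge1+2\|v_l\|_\infty\qquad(l<k).\tag{13}$$
For arbitrary $\tau_k\in[0,1]$, define
$$F(x,\omega)=H(x)-\sum_k\tau_k\chi_k(x)v_k(\omega)e_j.\tag{14}$$
This function is continuous, and it is locally Lipschitz in $x$ uniformly in $\omega$. Since $\|x\|\ge R_k$ on $U_k$, (12) and Lemma 11(2) give (7).

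To verify (5), let $x\ne y$. If neither point lies in any $U_k$, choose any $\omega$. Otherwise let $k$ be the largest index for which $U_k$ contains one of the points, say $x$, and choose $\omega=\omega^k$. Then $F(x,\omega)=H(x)$. Also $F(y,\omega)=H(y)$, unless $y\in U_l$ for some $l<k$. In that case (13) gives
$$\|F(y,\omega)-H(y)\|\le\|v_l\|_\infty\le\tfrac12\|x-y\|.$$
In all cases,
$$(x-y)^T(F(x,\omega)-F(y,\omega))\ge\tfrac12\|x-y\|^2.$$
Hence (5) holds with $\alpha=1/(2n)$, and $F\in\mathscr F$.

If $\tau_k=1$, then $F(x^k,\omega)=\lambda_ku_k(\omega)e_j$. By (3), (4) and Lemma 11(3),
$$\theta(x^k)\le12K^2\eta_k.\tag{15}$$
Taking all $\tau_k=1$ proves (a).

(b) Let $\beta=12K^2\sup_k\eta_k$. We add one more term to (14), so that $\theta\ge\beta+2$ outside the balls $U_k$.

If $u_k$ is constant, then $\eta_k=r_k^2$. Hence some $u_k$ is nonconstant, and $V$ contains a function $v$ with $\min v=0$ and $\max v=1$. Put
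$$\delta=\min\big\{\mathscr P\{v<1/4\},\ \mathscr P\{v>3/4\}\big\}>0.$$
For all $a,t\ge0$ and $b\in\mathbf R$,
$$\mathbf E\big[\min\{a,b-tv\}^2\big]\ge\tfrac\delta4\min\{a,b\}^2.\tag{16}$$
This is clear if $b\le0$. If $b>0$ and $t\le2b$, then $b-tv\ge b/2$ on $\{v<1/4\}$. If $b>0$ and $t>2b$, then $b-tv\le-b/2$ on $\{v>3/4\}$. In both cases (16) follows from (4).

The map $H$ does not depend on $\omega$, so it is equicoercive. By Proposition 5 and Theorem 8, there is $\rho>0$ such that
$$\tfrac\delta{48}\|\min\{x,H(x)\}\|^2\ge\beta+2\qquad(x\ge0,\ \|x\|\ge\rho).\tag{17}$$
Let $U_0$ be the closed ball of radius $\rho+1$ about the origin, and put
$$\chi_0(x)=\min\{1,(\rho+1-\|x\|)_+\},\qquad v_0=\Lambda v,\qquad\tau_0=1.$$
Choose $\Lambda>0$ so large that
$$\tfrac\delta{12}\Big(\tfrac34\Lambda-\max_{\|x\|\le\rho}H_j(x)\Big)_+^2\ge\beta+2.\tag{18}$$
Discard finitely many indices so that (13) also holds for $l=0$, and renumber the rest as $k=1,2,\dots$. Include the term $k=0$ in (14). Since $v_0\ge0$ has a zero and $U_0$ is bounded, the argument in (a) again gives $F\in\mathscr F$.

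Let $x\ge0$ lie outside $\bigcup_{k\ge1}U_k$. If $\|x\|\le\rho$, then (3) and (18) give $\theta(x)\ge\beta+2$. If $\|x\|\ge\rho$, the same bound follows from (3), (16) and (17).

For $k\ge1$, the minimum $\nu_k$ of $\theta$ over $U_k\cap\mathbf R^n_+$ depends only on $\tau_k$, and it does so continuously. By (17), $\nu_k(0)\ge\beta+2$. By (15), $\nu_k(1)\le\beta$.

Choose each $\tau_k$ so that $\nu_k=\beta+1/k$. Then $\inf\theta=\beta$, and the infimum is not attained. Alternatively, choose each $\tau_k$ so that $\nu_k=\beta+1$. Then every $U_k$ with $k\ge1$ contains a global minimizer. □

**Theorem 13.** *For any distribution $\mathscr P$ with compact support and any class $\mathscr F$ as in Definition 9, the following statements are equivalent.*

*(a) For every $A\ge1$, $\Gamma_A(r,R)\to\infty$ as $r\to\infty$, uniformly over admissible pairs.*

*(b) No $F\in\mathscr F$ has thin peaks.*

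*(c) $\theta$ is coercive for every $F\in\mathscr F$.*

*(d) Problem (2) has a solution for every $F\in\mathscr F$.*

*(e) The solution set of (2) is bounded for every $F\in\mathscr F$.*

*Moreover, for each $F\in\mathscr F$ there are $A\ge1$ and $c>0$ such that, for all large $x\ge0$,*
$$\theta(x)\ge c\inf_{\|x\|^\sigma\le r\le\|x\|}\Gamma_A(r,\|x\|).\tag{19}$$

*Proof.* Proposition 10 gives (a)$\Rightarrow$(b), and Theorem 8 gives (b)$\Rightarrow$(c). Statement (c) implies (d) and (e).

If (a) fails, there are a number $A$, admissible pairs with $r_k\to\infty$, and functions $u_k\in\mathscr U_A(r_k,R_k)$ for which $\{\eta_k\}$ is bounded. By Proposition 12(b), both (d) and (e) fail.

Finally, (19) follows from Lemma 7, Proposition 10 and (3). □

We call $\mathscr F$ a *solvable class* when (a)–(e) hold.

## 4. Thresholds for Hölder, Smooth, and Analytic Data

In this section $h=R^2/r$, so $h\ge R\ge r$ for admissible pairs. Define
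$$\mu(t)=\inf_{\bar\omega\in\Omega}\mathscr P\{\omega:\|\omega-\bar\omega\|<t\},\qquad t>0.$$

**Lemma 14.** *We have $\mu(t)>0$ for all $t>0$. If $W\subseteq C(\Omega)$ is a finite-dimensional subspace, there is $\delta>0$ such that $\mathscr P\{|u|\ge\|u\|_\infty/2\}\ge\delta$ for all $u\in W$.*

*Proof.* Cover $\Omega$ by finitely many open balls of radius $t/2$ centered in $\Omega$. Each has positive probability, and every open ball of radius $t$ centered in $\Omega$ contains one of them. This proves the first claim.

The unit sphere of $W$ is equicontinuous. So each of its elements satisfies $|u|\ge1/2$ on a ball of fixed radius about a maximizer of $|u|$. □

**Corollary 15.** *If $V$ is finite-dimensional, then $\mathscr F$ is solvable. In particular, let $F$ be a stochastic uniformly $P$-function that is a polynomial in $x$ of degree at most $q$, with coefficients continuous in $\omega$. Then $\theta(x)\ge c\|x\|^{2/q}$ for some $c>0$ and all large $x\ge0$.*

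*Proof.* Lemma 14 and (4) give $\Gamma_A(r,R)\ge\delta r^2/4$. For the second claim, let $V$ be spanned by $1$ and the coefficients, take $N=0$, and use (19). □

For affine and homogeneous tensor problems, existence was already studied in [3, 4]. We now turn to infinite-dimensional spaces. For $s>0$, put $\ell=\lceil s\rceil-1$, and let $[u]_s$ be the largest Hölder seminorm of exponent $s-\ell$ among the derivatives of $u$ of order $\ell$. For $s\le1$ this is the usual Hölder or Lipschitz seminorm. The *class of order $s$* is obtained by taking $N=[\cdot]_s$ and letting $V$ be the space on which it is defined and finite.

**Theorem 16.** *Let $0<s\le1$, and let $\mathscr P$ be any distribution with compact support. The class of order $s$ is solvable if and only if, for every $c>0$,*
$$r^2\,\mu\bigg(c\Big(\frac{R^2}{rL(R)}\Big)^{1/s}\bigg)\longrightarrow\infty\tag{20}$$
*as $r\to\infty$, uniformly over admissible pairs. In particular, it is solvable for every such distribution if and only if $L(R)=O(R)$ as $R\to\infty$.*

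*Proof.* Every $u\in\mathscr U_A(r,R)$ is at least $h/2$ within distance $(h/(2AL(R)))^{1/s}$ of its maximizer. On the other hand, for every $\bar\omega\in\Omega$, the function $(h-AL(R)\|\omega-\bar\omega\|^s)_+$ belongs to $\mathscr U_A(r,R)$. Therefore
$$\frac{r^2}4\,\mu\bigg(\Big(\frac h{2AL(R)}\Big)^{1/s}\bigg)\le\Gamma_A(r,R)\le r^2\mu\bigg(\Big(\frac h{AL(R)}\Big)^{1/s}\bigg).\tag{21}$$
The first assertion follows from Theorem 13.

If $L(R)=O(R)$, the argument of $\mu$ in (20) stays away from zero, and Lemma 14 applies. Otherwise choose $1<R_k\uparrow\infty$ such that $t_k=(R_k/L(R_k))^{1/s}<1$ decreases strictly to zero. Take a continuous, strictly increasing distribution function on $[0,1]$ with value $0$ at $0$ and value $R_k^{-2}$ at $t_k$. Then $\mu(t_k)\le R_k^{-2}$, so (20) fails along $r=R=R_k$. □

We next consider two settings.

- **(I)** $0<s\le1$, and $c_1t^d\le\mu(t)\le c_2t^d$ for $0<t\le1$, where $c_1,c_2,d>0$.
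- **(II)** $s>1$, $\Omega=[-1,1]^m$, and $\mathscr P$ has a density bounded above and away from zero. Here we put $d=m$.

**Theorem 17.** *Assume (I) or (II). Let $\mathscr F$ be the class of order $s$ with $L(R)=(1+R)^p$, where $p\ge0$. Put $\kappa=d/s$.*

*(a) If $n=1$ or $q<\infty$, then $\mathscr F$ is solvable if and only if*
$$p<\min\Big\{1+\frac2\kappa,\ 2+\sigma\Big(\frac2\kappa-1\Big)\Big\}.\tag{22}$$
*In that case every $F\in\mathscr F$ satisfies $\theta(x)\ge c\|x\|^\gamma$ for some $c>0$ and all large $x\ge0$, where*
$$\gamma=\min\{2\sigma,\ \ 2\sigma-\kappa(p+\sigma-2),\ \ 2-\kappa(p-1)\}.\tag{23}$$
*For some $F\in\mathscr F$, the reverse bound $\theta(x^k)\le C\|x^k\|^\gamma$ holds along a sequence $x^k\ge0$ with $\|x^k\|\to\infty$.*

*(b) If $n\ge2$ and $q=\infty$, then $\mathscr F$ is solvable if and only if $p\le2$ and $p<1+2/\kappa$.*

*Proof.* We first show that, up to positive factors independent of $r$ and $R$,
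$$\Gamma_A(r,R)\asymp r^2\min\{1,R^{2-p}/r\}^\kappa.\tag{24}$$
In setting (I), this follows from (21).

In setting (II), let $u\in\mathscr U_A(r,R)$ attain its maximum at $\bar\omega$. Let $Q\subseteq\Omega$ be a cube containing $\bar\omega$, with side
$$\varepsilon=c_0\min\{1,(h/(AL(R)))^{1/s}\}.$$
If $c_0=c_0(m,s)$ is small, the Taylor polynomial $T$ of degree $\ell$ at $\bar\omega$ satisfies $|u-T|\le h/4$ on $Q$. Also $T(\bar\omega)=h$.

Apply Lemma 14 to the polynomials of degree at most $\ell$ on the unit cube with Lebesgue measure, and rescale. We obtain $|T|\ge h/2$ on a subset of $Q$ of volume at least $\delta\varepsilon^m$. On that subset $|u|\ge r/4$. With (4), this proves the lower bound in (24).

For the upper bound, take a smooth function $\psi$ on $\mathbf R^m$, supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Put
$$u(\omega)=h\psi(\omega/\varepsilon),\qquad\varepsilon=(h[\psi]_s/L(R))^{1/s}.$$
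Then $u\in\mathscr U_A(r,R)$, and its support has probability at most $\min\{1,C\varepsilon^m\}$. This proves (24).

(a) Here $\sigma>0$. Write $r=R^\tau$ with $\tau\in[\sigma,1]$. The right side of (24) is $R$ raised to the power
$$\min\{2\tau,\ 2\tau+\kappa(2-p-\tau)\}.$$
This is concave in $\tau$, so its minimum is attained at an endpoint and equals $\gamma$. Thus Theorem 13(a) holds exactly when $\gamma>0$, which is (22). The lower bound on $\theta$ is (19).

For the reverse bound, take $R_k=k$, let $r_k$ correspond to the minimizing endpoint, and choose $u_k$ with $\eta_k\le2\Gamma_1(r_k,R_k)$. Then apply Proposition 12(a).

(b) Here $\sigma=0$. By (24), Theorem 13(a) says that $r^{2-\kappa}R^{\kappa(2-p)}\to\infty$ as $r\to\infty$, uniformly in $R\ge r$. If $p>2$, this fails on taking $R$ sufficiently large relative to $r$. If $p\le2$, the expression is smallest at $R=r$, where it equals $r^{2-\kappa(p-1)}$. □

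Suppose that $n\ge2$ and that one exponent controls both $F$ and its regularity, that is, $q=p\ge1$. Then (22) becomes
$$p<1+\min\big\{2/\kappa,\ \sqrt{2/\kappa}\big\}.$$
Taking $\kappa=1$ here and in Theorem 17 gives the table in Section 1.

By Theorem 17(b), when $n\ge2$ and $q=\infty$, no finite order of smoothness allows $p>2$. Analytic data allow every $p$. To prove this we use two classical facts.

Fix $\rho>1$. Let $\mathscr D\subset\mathbf C^m$ be the product of $m$ open ellipses with foci $\pm1$ and semiaxis sum $\rho$. If $g$ is holomorphic on $\mathscr D$ and $|g|\le M$, then its Chebyshev coefficients satisfy
$$|c_\nu|\le2^mM\rho^{-|\nu|}.\tag{25}$$
This is Bernstein's estimate [9, Theorem 8.1], applied in each variable.

The second fact is the inequality of Brudnyi and Ganzburg [10]. Let $E$ be a measurable subset of a convex body $B\subset\mathbf R^m$, with $\operatorname{vol}E\ge(1-\varepsilon)\operatorname{vol}B$ and $0<\varepsilon<1$. Then every real polynomial $T$ of degree at most $J$ satisfies
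$$\sup_B|T|\le\big(y+\sqrt{y^2-1}\big)^J\sup_E|T|,\qquad y=\frac{1+\varepsilon^{1/m}}{1-\varepsilon^{1/m}}.\tag{26}$$
Here we have replaced their factor, the Chebyshev polynomial of degree $J$ evaluated at $y$, by its usual upper bound.

**Theorem 18.** *Let $\Omega$ and $\mathscr P$ be as in (II). Let $V$ consist of the real functions on $\Omega$ with bounded holomorphic extensions to $\mathscr D$, and let $N(u)=\sup_{\mathscr D}|u-u(0)|$. If $L(R)=O(R^p)$ for some $p$, then $\mathscr F$ is solvable. When $n\ge2$ and $q=\infty$, this condition is also necessary.*

*Proof.* Suppose that $L(R)=O(R^p)$. Fix $A$, and let $u\in\mathscr U_A(r,R)$ with $R$ large. Apply (25) to $u-u(0)$ and truncate the Chebyshev series. This gives a polynomial $T$ of degree at most $C_1\log R$ with $|u-T|\le1$ on $\Omega$, where $C_1$ is independent of $u$, $r$ and $R$.

Fix $\varepsilon$ so small that the factor in (26) is at most $R^{1/2}$ for this degree. If $\{|u|\le R^{1/4}\}$ occupied a fraction at least $1-\varepsilon$ of the volume of $\Omega$, we would have
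$$R\le\max u\le1+R^{1/2}(1+R^{1/4}),$$
which is false for large $R$. Hence $|u|>R^{1/4}$ with probability bounded away from zero. By (4), $\Gamma_A(r,R)\ge cr^{1/2}$, so $\mathscr F$ is solvable.

Now let $n\ge2$ and $q=\infty$, and suppose that $L$ has no polynomial bound. Then $L(R_k)=R_k^{2+b_k}$ for some $R_k\to\infty$ and $b_k\to\infty$. Put
$$r_k=\min\{R_k,\sqrt{b_k}\},\qquad u_k(\omega)=\frac{R_k^2}{r_k}\exp\Big(-\frac{b_k\log R_k}\rho(1-\omega_1)\Big).$$
For large $k$, the pair $(r_k,R_k)$ is admissible. On $\mathscr D$ we have $|u_k|\le L(R_k)$, so $u_k\in\mathscr U_2(r_k,R_k)$. Also $0<u_k\le1$ whenever $1-\omega_1\ge2\rho/b_k$. Thus
$$\Gamma_2(r_k,R_k)\le1+Cr_k^2/b_k\le1+C,$$
and $\mathscr F$ is not solvable. □

## 5. Robust Solution

Luo and Lu [7, Theorem 10] bound the expected distance to the solutions of the individual scenarios. They assume that $\Omega$ is finite and that every scenario is a Lipschitz uniformly $P$-function. Under our assumptions a scenario may have no solution, as in Example 6 with $b<0$ and $\omega=1$. We therefore bound a different quantity, the distance between points of small expected residual.

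**Theorem 19.** *In Theorem 17(a), assume setting (I) and condition (22). Let $F\in\mathscr F$ be locally Lipschitz in $x$, uniformly in $\omega$. Then there is $C>0$ such that, for all $x,y\in\mathbf R^n_+$,*
$$\|x-y\|\le C\big(\Theta^{1/(2+\kappa)}+\Theta^{1/\gamma}\big),\qquad\Theta=\theta(x)+\theta(y).\tag{27}$$

*Proof.* Choose $R_0$ such that $\theta(x)\ge c\|x\|^\gamma$ for $x\ge0$ with $\|x\|\ge R_0$. If either point has norm at least $R_0$, then $\|x-y\|\le2(\Theta/c)^{1/\gamma}$.

Otherwise, let $t=\|x-y\|>0$, and let $K\ge1$ be a Lipschitz constant of $F$ on the ball of radius $R_0$. Choose $i$ and $\bar\omega$ attaining the maximum in (5). The numbers $x_i-y_i$ and $F_i(x,\bar\omega)-F_i(y,\bar\omega)$ have the same sign, and both have absolute value at least $\alpha t/K$. Hence
$$g(\omega)=\min\{x_i,F_i(x,\omega)\}-\min\{y_i,F_i(y,\omega)\}$$
satisfies $|g(\bar\omega)|\ge\alpha t/K$.

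By (7), $[g]_s$ is bounded independently of $x$ and $y$. So $|g|\ge\alpha t/(2K)$ within distance $c't^{1/s}$ of $\bar\omega$. Since $t\le2R_0$, setting (I) and (3) give
$$c''t^{2+\kappa}\le\mathbf E[g^2]\le24\,\Theta.$$
This proves (27). □

In particular, every solution $x^*$ of (2) satisfies, after enlarging $C$,
$$\|x-x^*\|\le C\big(\theta(x)^{1/(2+\kappa)}+\theta(x)^{1/\gamma}\big)\qquad(x\ge0).$$

Neither exponent in (27) can be improved in general. For large distances, use the extremal function of Theorem 17(a) with $y=0$. For small distances, let $\omega$ be uniform on $[0,1]^m$, and put
$$F_i(x,\omega)=\operatorname{sgn}(x_i-1)\,\big(|x_i-1|-\|\omega\|^s\big)_+.$$
This function satisfies the hypotheses with $d=m$. At $y=(1,\dots,1)$ we have $\theta(y)=0$, while $\theta(y+te_1)=O(t^{2+\kappa})$ as $t\downarrow0$.

## 6. Conclusions

For continuous stochastic uniformly $P$-functions on a compact sample space, equicoercivity can be replaced by the strictly weaker absence of thin peaks. On each class in Definition 9, this condition holds for all members exactly when all members have ERM solutions, and the scalar quantity (8) decides whether this happens. For Hölder data, linear growth of the Hölder constant is the exact distribution-free threshold. In settings (I) and (II), the exact power thresholds are given by Theorem 17, and they can differ between one and several decision variables. For analytic data on a cube with a density bounded above and away from zero, any polynomial bound on the holomorphic extension suffices. Unbounded sample spaces are not covered here.
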